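\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbf E}
\def\M{\mathcal M}
\def\dec{\operatorname{Dec}}
\def\st{\operatorname{St}}

\title{Perfect Steganographic Systems for Sources\\ with Exponentially Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct perfectly secure stegosystems for unknown stationary ergodic sources on a finite alphabet whose memory may be infinite. The parties need only a bound, decaying like $2^{-\alpha j}$, on the influence of letters more than $j$ steps back on the logarithms of the conditional probabilities. The systems use no key and make no decoding errors. Unlike in the block system of Ryabko and Ryabko for Markov sources of known order, the encoder reads a random number of covertext letters.

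For every $b\ge1$ we give one system that is perfectly secure for the whole class. On every source of entropy $h<bα$ it almost surely hides $hn+o(n)$ bits in the first $n$ transmitted letters, having read at most $(1+o(1))n^b$ letters of covertext. The threshold $b\alpha$ is sharp. On Markov sources of the base order of the class with $h>b\alpha$, every system that is perfectly secure for the class and reads $O(n^b)$ letters falls short of the entropy, and for $b=1$ its speed is zero. The systems are not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}
This paper shows that perfect steganography at the entropy rate is possible for unknown sources of infinite, exponentially fading memory, and determines how much covertext it takes.

In Cachin's model \cite{Cachin}, a stegosystem is perfectly secure if hiding a message leaves the distribution of the transmitted text unchanged. B.~Ryabko and D.~Ryabko constructed such systems, without a key, for unknown i.i.d.\ sources \cite{RR09} and then for unknown Markov sources of a known order $k$ \cite[Theorem~1]{RR11}. Their encoder replaces a block of covertext by another block of the same type, and on a finite alphabet the speed approaches the entropy of the source. Like the random bit generators of von Neumann \cite{vN} and Elias \cite{Elias}, the method needs large sets of words that are exactly equiprobable for every source in the class.

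The later exact results closest to ours rely on the same symmetry. For the underlying problem of extracting fair bits, Seroussi and Weinberger \cite{SW} found the second-order term and a polynomial-time implementation for every known order. For an unknown order their generator is approximate, as is the simulation scheme of \cite{MMSW}, which extends the exact scheme of Merhav and Weinberger \cite{MW}. Garivier's recent transform \cite{Gar} gives exactly fair bits under exchangeability assumptions; for general stationary sources its bits have an entropy deficiency $o(n)$. Perfect security has also been studied with a key and a distortion constraint for memoryless covertexts \cite{WM}, and for covertexts of known distribution \cite{SdW}. Black-box systems \cite{HLA} handle dependent covertexts using a key and an oracle that continues any requested history; their sampling cost is studied in \cite{DIRR}.

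Here the sender sees a single trajectory of an unknown stationary ergodic source on a finite alphabet. We assume that, for $j\ge k$, changing the past beyond the last $j$ letters changes each conditional probability by a factor of at most $e^{\gamma_j}$, where the known numbers $\gamma_j$ decay with exponent $\alpha>0$. This class contains all ergodic $k$-order Markov sources. When all $\gamma_j$ are positive, it also contains Markov sources of every order and sources of infinite memory, and we know of no earlier perfectly secure system of positive speed for it.

Theorem~\ref{th:main} gives, for each $b\ge1$, a deterministic keyless system that is perfectly secure for this class. If the entropy $h$ of the source is less than $b\alpha$, the system hides $h$ bits per transmitted letter and almost surely reads at most $(1+o(1))n^b$ letters in order to send $n$. In particular, if $\alpha>\log|A|$, where $A$ is the alphabet, the entropy is attained on the whole class with $n+o(n)$ letters of covertext. The case $\gamma_j\equiv0$ is the finite-alphabet setting of \cite{RR11}. For any $\alpha>0$, a polynomial amount of covertext suffices on the whole class.

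The main idea is to aim slightly below the right distribution and to supply the missing probability separately. Words of the same type of a suitably high order are nearly equiprobable. Alice uses them to encode her message, but gives up with a small probability, so that no word is sent more often than it should be. When she gives up, she spends extra covertext on sampling exactly from what is missing. Bob makes a matching correction, so that these samples too are decoded correctly. When $h<b\alpha$, only finitely many corrections are ever made.

Theorem~\ref{th:neg} shows that the restrictions are needed. Consider a system that is perfectly secure for the class and reads $O(n^b)$ letters. On a $k$-order Markov source with $h>b\alpha$ its speed stays below $h$, and for $b=1$ its speed is zero. For these sources the optimal covertext exponent is therefore $\max(1,h/\alpha)$; we do not settle the boundary case $h=b\alpha$. The theorem also shows that if all $\gamma_j$ are positive, block systems have speed zero on these sources. This is why we let the amount of covertext read be random.

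{\bf Contents.} Section~\ref{sec:not} describes the protocol and the sources. Section~\ref{sec:main} builds the stegosystems, proves Theorem~\ref{th:main} and comments on complexity. Section~\ref{sec:neg} proves the negative results.

\section{Notation and definitions}\label{sec:not}
The alphabet $A$ is finite, $|A|\ge2$, and $\log$ is binary. A \emph{source} is a stationary ergodic measure $\mu$ on $A^{\mathbb N}$, with entropy rate $h(\mu)$. A word $u$ is \emph{admissible} if $\mu(u)>0$. Then $\mu_u$ is the conditional law of the sequence following the initial word $u$, and $\mu(a|u)=\mu_u(a)$. We write $x_1^n$ for $x_1\dots x_n$. We use the Shannon--McMillan--Breiman (SMB) theorem and the following form of Kac's theorem (see \cite{Shields}): the first-return map to the cylinder of $w$ preserves the conditional measure, and the mean return time is $1/\mu(w)$.

\begin{definition}[steganographic protocol]
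Alice has a covertext $x_1x_2\dots$ with law $\mu$ and an independent secret text $y=y_1y_2\dots$ of independent fair bits. The \emph{encoder} is a deterministic procedure that reads both from left to right and writes letters $X_1,X_2,\dots$. The \emph{decoder} is a map $\dec:A^*\to\{0,1\}^*$ such that $\dec(X_1^n)$ is always a prefix of $y$. Neither depends on $\mu$. The \emph{speed} is
$$L_n=\tfrac1n\,\E|\dec(X_1^n)|,$$
and $\tau_n$ is the number of covertext letters read by the time $X_n$ is written.
\end{definition}
The block systems of \cite{RR11} have $\tau_n\le n+O(1)$. Speed is counted per transmitted letter; when $\tau_n=n+o(n)$ this is also the speed per letter read.

\begin{definition}[perfect security]
A stegosystem is \emph{perfectly secure} for a class of sources if, for every $\mu$ in the class, the sequence $X$ is almost surely infinite and has law $\mu$.
\end{definition}
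The event $X_1^n=z$ forces $y$ to begin with $\dec(z)$. Hence perfect security implies
\begin{equation}\label{eq:up}
|\dec(z)|\le-\log\mu(z),\qquad\text{so that}\qquad \limsup L_n\le h(\mu).
\end{equation}

\begin{definition}[fading memory]
Fix $k\ge1$ and real numbers $\gamma_k\ge\gamma_{k+1}\ge\dots\ge0$ for which $\alpha=\lim_j\frac1j\log(1/\gamma_j)$ exists in $(0,\infty]$. The class $\M(\gamma)$ consists of the sources such that
$$\mu(a|u)\le e^{\gamma_j}\mu(a|u')$$
for all $a\in A$, all $j\ge k$, and all admissible $u,u'$ with a common suffix of length $j$. We call $k$ the \emph{base order} of the class.
\end{definition}
Conditions of this kind go back to Doeblin and Fortet \cite{DF}. Conditional probabilities may be zero or arbitrarily small. As an example, take a hidden Markov source, with any number of states, whose transition matrix is positive with the entries of each column within a factor $Q$ of one another. Birkhoff's contraction theorem \cite{Birk} puts it in the class with $\gamma_j=2\ln Q\cdot\bigl(\frac{Q-1}{Q+1}\bigr)^j$.

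Let $\mu\in\M(\gamma)$ and $\Gamma_j=\sum_{t\ge j}\gamma_t$. A \emph{history} is an admissible word of length at least $k$. By the chain rule,
\begin{equation}\label{eq:past}
\mu_u\le e^{\Gamma_j}\mu_{u'}\quad\text{for histories with a common suffix of length }j\ge k.
\end{equation}
Comparing $u$ with its last $k$ letters, we get constants $C_\mu\ge1$ and $p_\mu>0$ such that, for all histories $u$,
\begin{equation}\label{eq:dom}
\mu_u\le C_\mu\,\mu,\qquad \mu(a|u)\in\{0\}\cup[p_\mu,1].
\end{equation}

As in \cite{RR11}, two words of length $n\ge j$ are in the same \emph{class of order $j$} if they have the same first $j$ letters, the same last $j$ letters, and the same number of occurrences of each word of length $j+1$. For two such words $z,z'$, with $j\ge k$, matching the occurrences of equal subwords in the chain rule gives, for every history $u$,
\begin{equation}\label{eq:type}
\mu_u(z)\le e^{n\gamma_j}\mu_u(z').
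\end{equation}

\section{A universal stegosystem for sources with fading memory}\label{sec:main}
We begin with an illustration. Suppose that the next letter is $a_0$, $a_1$ or $a_2$, with unknown probabilities $p_0,p_1,p_2\in[0.3,0.4]$. Bob decodes $a_0$ as $0$ and $a_1$ as $1$. After $a_2$ he keeps reading, and uses the further text to toss a coin that shows $v\in\{0,1\}$ with probability $(\frac12-p_v)/p_2$. His bit is then exactly fair. If Alice's covertext letter is $a_0$, she sends $a_{y_1}$. This gives each of $a_0,a_1$ probability $p_0/2$, which is less than required. In the remaining cases she must supply the difference, with a text that Bob decodes as $y_1$.

Both parties thus have to toss coins whose biases are functions of the unknown source. We first show that this can be done exactly.

\subsection{Exact sampling from one trajectory}
A \emph{branching} is a pair of words $sa_0,sa_1$ with $|s|=k$ and letters $a_0\ne a_1$. In this subsection $\mathcal N\subset\M(\gamma)$ is any set of sources for all of which one given branching is admissible.

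A \emph{rule} reads letters one by one and decides, from the letters it has read, when to stop and what to return. It may depend on $\mathcal N$ and on given words, but not on $\mu$. ``After any history'' means under $\mu_u$, for every $\mu\in\mathcal N$ and every history $u$ of $\mu$. A rule is \emph{proper} if it stops almost surely after any history. A function $\theta:\mathcal N\to\mathbb R$ is \emph{estimable} if for every $\eta>0$ some proper rule returns, after any history, a number within $\eta$ of $\theta(\mu)$ with probability at least $1-\eta$.

\begin{lemma}[restart]\label{l:restart}
Let $w$ be a history of every $\mu\in\mathcal N$, and let $\eta>0$. There is a proper rule such that, after any history, the law of the sequence following its stop is within $\eta$ of $\mu_w$ in total variation.
\end{lemma}
\begin{proof}
Wait for an occurrence of $w$, and then for $rJ$ further occurrences, overlaps being allowed. This rule is proper by ergodicity and (\ref{eq:dom}).

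Take two histories ending in $w$. By (\ref{eq:past}), their continuations up to the $J$th further occurrence can be coupled to agree with probability at least $e^{-\Gamma_k}$. If they agree, the entire remaining sequences can be coupled to agree except with probability $\Gamma_{k+J}$. If not, both histories again end in $w$, and we try again. So the laws of the sequences following the $rJ$th occurrence differ by at most $(1-e^{-\Gamma_k})^r+\Gamma_{k+J}$, which is less than $\eta$ for large $r$ and $J$. For the history $w$ itself this law is $\mu_w$, by Kac's theorem.
\end{proof}

\begin{lemma}\label{l:est}
\begin{itemize}
\item[(a)] If $w$ is a history of every $\mu\in\mathcal N$ and $\rho$ is a proper rule, then $\mu_w(\rho\text{ returns }v)$ is estimable.
\item[(b)] If the coordinates of $\theta:\mathcal N\to U$ are estimable, $U\subset\mathbb R^d$ is open and $f:U\to\mathbb R$ is continuous, then $f(\theta)$ is estimable.
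\item[(c)] If $\pi=\pi(\mu)$ is a finite probability vector with estimable coordinates and $\eta>0$, then some proper rule has, after any history, an output law within $\eta$ of $\pi$ in every coordinate.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Repeatedly restart at $w$ with accuracy $\eta/2$ and run $\rho$. Given all earlier trials, each trial returns $v$ with probability within $\eta/2$ of the target. By Azuma's inequality, the frequency of $v$ in a large fixed number of trials is the required estimate.

(b) For $j=1,2,\dots$, estimate all coordinates to within $2^{-j}$ with total error probability at most $\eta2^{-j}$. Stop when the closed cube of radius $2^{-j}$ around the estimate lies in $U$ and $f$ varies by at most $\eta$ on it, and return the value of $f$ at the centre. By the Borel--Cantelli lemma the cubes shrink to $\theta(\mu)$, so the rule is proper. With probability at least $1-\eta$ all the cubes contain $\theta(\mu)$.

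(c) We can estimate $\pi$ and round the estimate to a dyadic probability vector. So it suffices to produce a bit that is arbitrarily close to fair after any history. Wait for the word $s$ of the branching and note the next letter; then do so once more. Return $0$ for the pair $(a_0,a_1)$ and $1$ for $(a_1,a_0)$, and otherwise start again. Let $p>0$ be the product, over $a=a_0,a_1$, of the infimum of $\mu(a|u)$ over histories ending in $s$. In every round, each of the two pairs has conditional probability in $[p,e^{2\gamma_k}p]$. Hence the rule is proper and returns each value with probability at least $1/(1+e^{2\gamma_k})$.

Run this rule $r$ times, each time after a restart at $s$ with accuracy $r^{-2}$. The outcomes are within $1/r$, in total variation, of i.i.d.\ bits obeying the same bound. Their sum modulo $2$ therefore tends to a fair bit as $r\to\infty$, uniformly in the source and the history.
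\end{proof}

The next lemma adapts the successive approximation of Keane and O'Brien \cite{KO}, who treated independent tosses of a coin.

\begin{lemma}[exact sampling]\label{l:exact}
Let $u$ be a history of every $\mu\in\mathcal N$. Let $\pi=\pi(\mu)$ be a finite probability vector whose coordinates are estimable and bounded below on $\mathcal N$ by a constant $\beta>0$. Then some proper rule has output law exactly $\pi(\mu)$ under $\mu_u$, for every $\mu\in\mathcal N$.
\end{lemma}
\begin{proof}
We build proper rules $\rho_j$ that may also return ``?''. Put $r_j=\mu_u(\rho_j=\,?)$ and
$$\pi_j(v)=\frac{\pi(v)-\mu_u(\rho_j=v)}{r_j}.$$
We maintain $r_j>0$ and $\pi_j(v)\ge\beta_j:=\beta2^{-j}$ throughout $\mathcal N$. The rule $\rho_0$ returns ``?'' at once.

Given $\rho_j$, the probability vector $\pi_j$ is estimable by Lemma~\ref{l:est}(a),(b). By part (c) there is a proper rule that, after any history, returns each $v$ with probability $\pi_j(v)/2$ and ``?'' with probability $1/2$, up to errors of at most $\beta_j/8$. Let $\rho_{j+1}$ run $\rho_j$ and, if the answer is ``?'', run this rule. Then $3/8\le r_{j+1}/r_j\le5/8$, and
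$$\pi_{j+1}(v)\ge\frac{r_j}{r_{j+1}}\Bigl(\frac{\pi_j(v)}2-\frac{\beta_j}8\Bigr)\ge\frac85\cdot\frac38\,\beta_j\ge\beta_{j+1}.$$
Continue until the answer is not ``?''. The resulting rule is proper, since each step returns ``?'' with conditional probability at most $5/8$. Under $\mu_u$ it returns each $v$ with probability at most $\pi(v)$. Both vectors sum to one, so they are equal.
\end{proof}

Whenever we apply the lemma, $\mathcal N$ is the set of all $\mu\in\M(\gamma)$ for which the finitely many words that the party has seen or generated are admissible. Thus the choice of the rule requires no knowledge of $\mu$.

\subsection{The general construction}
Alice first copies the covertext until both words of some branching have appeared and at least $k_{i_0}$ letters have been sent. She then works in stages $i=i_0,i_0+1,\dots$, where $i_0$ is large enough in terms of $A$, $\gamma$ and $b$. Put
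$$n_i=\lceil2^{\sqrt i}\rceil,\quad \delta_i=i^{-3},\quad \kappa_i=k+\lceil\log i\rceil,\quad k_i=\min\{j\ge\kappa_i:\ n_i\Gamma_j\le\delta_i/20\}.$$
The sequence $k_i$ is nondecreasing, and
\begin{equation}\label{eq:par}
\limsup_i\frac{k_{i+1}}{\log n_i}\le\frac1\alpha,\qquad n_i=o\Bigl(\sum_{j<i}n_j\Bigr).
\end{equation}
Within stage $i$ we write $n,\delta,\kappa,K$ for $n_i,\delta_i,\kappa_i,k_i$. A stage has two ingredients, which are specified in Section~\ref{sec:ingr}.

A \emph{labelling} is a partition of $A^n$ into classes $T$, with an integer $m=m(T)\ge0$ and a map $\lambda:T\to\{0,1\}^m\cup\{*\}$ for each class. If $m=0$, all words of $T$ have the empty label. If $m>0$, we require
\begin{equation}\tag{L}
\mu_w(\lambda=v\mid T)\le(1-\delta/2)2^{-m}\ \ \text{for all }v\in\{0,1\}^m,\qquad \mu_w(\lambda=*\mid T)\le3\delta,
\end{equation}
for all $\mu\in\M(\gamma)$ and all histories $w$ with $|w|\ge K$ and $\mu_w(T)>0$.

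A \emph{proposal} is a rule that reads a fixed number of letters and may depend on the $K$ letters preceding them. It either fails, or returns a class $T$ and a list containing one word $z_v\in T$ of each label $v\in\{0,1\}^{m(T)}$. For $z\in T$ put
$$f_u(z)=2^{-m(T)}\mu_u(\text{a list containing $z$ is returned}).$$
For all $\mu\in\M(\gamma)$ and all histories $u,w$ with the same last $K$ letters, we require
\begin{equation}\tag{P}
f_u(z)\le(1-\delta/4)\,\mu_w(z).
\end{equation}

{\bf Decoding.} Let $w$ be the text received before the stage. Bob reads a block $z$ of $n$ letters and finds its class $T$. If $\lambda(z)\ne*$, he outputs $\lambda(z)$. Otherwise he runs on the subsequent letters the rule of Lemma~\ref{l:exact} for the history $wz$ and the vector
$$\pi(v)=\frac{2^{-m}-\mu_w(\lambda=v\mid T)}{\mu_w(\lambda=*\mid T)},\qquad v\in\{0,1\}^m,$$
and outputs the result. By (L) the denominator is positive and $\pi(v)\ge2^{-m}\delta/2$. By Lemma~\ref{l:est} the vector is estimable.

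The word $W$ that Bob reads in the stage is a \emph{segment}. Its \emph{class} is $T$, and its \emph{value} is Bob's output. The possible segments form a prefix-free set of full $\mu_w$-measure, and the choice of $\pi$ gives
\begin{equation}\label{eq:fair}
\mu_w(\text{class }T,\ \text{value }v)=2^{-m(T)}\mu_w(T).
\end{equation}
The map $\dec$ concatenates the values of the completed segments. We put $f_u(W)=0$ for segments whose block has label $*$.

{\bf Encoding.} Let $w$ be the text sent before the stage.
\begin{enumerate}
\item Alice discards covertext letters, possibly none, until the whole word $u$ she has read ends with the last $K$ letters of $w$.
\item She runs the proposal. If it returns $T$ and a list, she reads the next $m(T)$ secret bits $v$ and sends $z_v$. The stage is then called \emph{regular}.
\item If the proposal fails, she generates independent segments $W_0,W_1,\dots$ with probabilities proportional to $g(W)=\mu_w(W)-f_u(W)$. With $T$ the class of $W_0$, she reads the next $m(T)$ secret bits $v$, and sends the first $W_j$, $j\ge1$, of class $T$ and value $v$.
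\end{enumerate}
Sampling until the message is matched is the method of \cite{HLA}. Here the samples have to be made from the covertext itself.

\begin{proposition}\label{pr}
If (L) and (P) hold at every stage, then Step~3 can be carried out by a deterministic procedure that does not depend on $\mu$. The resulting stegosystem decodes without errors and is perfectly secure for $\M(\gamma)$.
\end{proposition}
\begin{proof}
Given everything Alice has read, the unread covertext has law $\mu_{u'}$, where $u'$ is the covertext read so far. The unread secret bits are fair and independent of it. Applying Lemma~\ref{l:exact} with the history $u'$, she can therefore toss any coin whose bias is estimable and bounded away from $0$ and $1$. The toss has exactly this bias conditionally on the whole past.

She can also draw a letter from $\mu(\cdot|w')$ for any history $w'$. She waits until her input $u'$ ends with the last $k$ letters of $w'$, reads a letter $a$, and accepts it with probability
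$$\frac{\mu(a|w')}{2e^{\gamma_k}\mu(a|u')}\in\bigl[\tfrac12e^{-2\gamma_k},\tfrac12\bigr].$$
Otherwise she tries again. Each attempt yields $a$ with probability $\mu(a|w')/(2e^{\gamma_k})$, so the accepted letter has the required law.

Drawing letters in this way until Bob would stop, she obtains a segment $W$ with law $\mu_w$. She keeps it with probability $\frac12(1-f_u(W)/\mu_w(W))$, which is estimable and lies in $[\delta/8,1/2]$ by (P). The segments kept are independent, with law $g/|g|$, where $|g|=\sum_Wg(W)$.

By (\ref{eq:fair}) and the definition of $f_u$, the measure $g$ gives equal weight to all values within a class. So Step~3 terminates almost surely, and the pair $(T,v)$ has the same law as the class and value of a sample from $g/|g|$. The segment sent in Step~3 consequently has law $g/|g|$. The proposal fails with probability $1-\sum_Wf_u(W)=|g|$. Hence, whatever $u$ is, the stage sends $W$ with probability
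$$f_u(W)+g(W)=\mu_w(W).$$

By induction the text sent is admissible, so Step~1 terminates almost surely. The successive segments have the same joint law as those of a sequence drawn from $\mu$, which proves perfect security. The value of each segment equals the secret bits read in its stage, so decoding is correct.
\end{proof}

\subsection{Labellings, proposals and the speed of transmission}\label{sec:ingr}
{\bf The case $b=1$.} Here we modify the block encoder of \cite{RR11}. Use the classes of order $k_{i+1}$. If $|T|<2\delta^{-2}$, put $m=0$. Otherwise put $m=\lfloor\log(\delta|T|)\rfloor$, so that $2^m\ge1/\delta$. In the latter case cut from $T$, in lexicographic order, $\lfloor(1-\delta)|T|2^{-m}\rfloor$ \emph{cells} of $2^m$ words, and label each word by its index in its cell. The remaining words get the label $*$; they form a fraction between $\delta$ and $2\delta$ of $T$.

The proposal reads $n$ letters. If this block is among the first $\lfloor(1-\delta)2^m\rfloor$ words of a cell, it returns that cell as the list. Otherwise it fails.

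By (\ref{eq:type}) we have $\mu_w(z\mid T)\le e^{\delta/20}/|T|$, which gives (L). By (\ref{eq:type}) and (\ref{eq:past}) we have $f_u(z)\le(1-\delta)e^{\delta/10}\mu_w(z)$, which gives (P). In a class with $m>0$ the proposal fails on a fraction at most $4\delta$ of the words, hence with conditional probability at most $5\delta$.

\medskip
{\bf The case $b>1$.} Use the classes of order $\kappa$, and write $T(z)$ for the class of $z$. There are $2^{i^{O(1)}}$ classes. Put
$$N=\lceil n^b\rceil,\qquad \Delta=n/i+2n\gamma_\kappa=o(n),\qquad m(T)=\max\{0,\lfloor\log|T|-3\Delta\rfloor\}.$$

\emph{A shuffle.} Let $x\in A^N$ be the covertext following $u$. We rearrange it at random by block switches, as in \cite{DiF}. For $t=0,\dots,n-1$ do the following to the current word $x$. Let $c$ be the last $K$ letters of $ux_1^t$, and let $t=t_0<\dots<t_q$ be all the times $t'\in[t,N]$ at which $ux_1^{t'}$ ends in $c$. They delimit $q$ pieces $x_{t_{j-1}+1}\dots x_{t_j}$. If $q\ge1$, exchange the first piece with one of the $q$ pieces, chosen uniformly. Let $P$ be the law, for the given input, of the first $n$ letters of the final word.

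Each piece leads from $c$ to the next occurrence of $c$. An exchange therefore preserves $x_1^t$, $q$ and the decomposition into pieces, and it is its own inverse. So each step has a symmetric transition matrix. An exchange rearranges at most four stretches of the word, each of which is preceded by $c$ both before and after it. By (\ref{eq:past}) it changes $\mu_u(x)$ by a factor of at most $e^{4\Gamma_K}$. It follows by induction that, if the input has law $\mu_u$, then
\begin{equation}\label{eq:shuf}
\text{the law of the word after $t\le n$ steps is at most }e^{4t\Gamma_K}\mu_u\le e^{\delta/5}\mu_u.
\end{equation}

Obtain $P'$ from $P$ by deleting the words with $P(z)>2^\Delta/|T(z)|$, and then deleting the classes whose remaining weight is less than $2^{-\Delta}$.

\emph{The labelling.} For a class $T$ with $m>0$ we form a family $\mathcal Q$ of at most $\exp(n^{O(1)})$ distributions on $T$, all of whose atoms are at most $2^{2\Delta}/|T|$. First, it contains the distributions $P'(\cdot\mid T)$ for all inputs with $P'(T)>0$. There are at most $|A|^{K+N}$ of these.

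Second, it contains an approximation of every $\mu_w(\cdot\mid T)$ that occurs in (L). In the chain rule for $\mu_w(z)$, condition each letter only on the $K$ preceding letters. This changes the product by a factor within $e^{\pm\delta/20}$. For admissible $ca$ with $|c|=K$, write $\mu(a|c)=\mu(a|c')e^{\varphi(ca)}$, where $c'$ is the last $\kappa$ letters of $c$ and $|\varphi|\le\gamma_k$. The product of the factors $\mu(a|c')$ is constant on $T$. Round $\varphi$ to multiples of $\delta/(20n)$ and normalize the resulting weights on $T$. We obtain a distribution within a factor $e^{\pm\delta/4}$ of $\mu_w(\cdot\mid T)$. It is determined by the rounded $\varphi$ and the last $K$ letters of $w$. Since $K=O(\log n)$, there are at most $\exp(n^{O(1)})$ possibilities. The bound on the atoms follows from (\ref{eq:type}).

Label the words of $T$ independently, by $*$ with probability $\delta$ and otherwise by a uniform $v$. For given $Q\in\mathcal Q$ and $v$, Chernoff's bound shows that
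\begin{equation}\label{eq:bal}
1-\delta/4\le\frac{Q(\lambda=v)}{(1-\delta)2^{-m}}\le1+\delta/4
\end{equation}
except with probability $2\exp(-\delta^22^\Delta/96)$. As $\delta^22^\Delta$ grows faster than any power of $n$, for $i\ge i_0$ some labelling satisfies (\ref{eq:bal}) for all $Q$ and $v$. Fix one. It satisfies (L), because
$$e^{\delta/4}(1+\delta/4)(1-\delta)\le1-\delta/2,\qquad e^{-\delta/4}(1-\delta/4)(1-\delta)\ge1-3\delta.$$

\emph{The proposal.} It reads $x\in A^N$ and forms $P'$. To each word $z\in T$ with $P'(z)>0$ and label $v\ne*$ it gives the weight
$$P''(z)=(1-2\delta)\,2^{-m}P'(T)\,\frac{P'(z)}{P'(T\cap\{\lambda=v\})}\le(1-3\delta/4)P(z).$$
The inequality follows from (\ref{eq:bal}), and is trivial when $m=0$. Other words get weight zero. All labels $v$ of a class now have the same total weight.

Let $B=\lceil3n\log|A|\rceil$. Round the weights down to multiples of $2^{-B}$, and decrease them further, in such multiples, to make the totals within each class equal again. The total loss is at most $|A|^{2n}2^{-B}\le|A|^{-n}$. Keep the name $P''$ for the result. Assign $2^BP''(T)$ binary strings of length $B$ to each class $T$; the unassigned strings mean failure. For each $v$, distribute the strings of $T$ among its words of label $v$, with $z$ receiving $2^{B+m}P''(z)$ of them. Each assigned string then specifies a class and a list.

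To choose a string, the proposal reads $i$ more blocks of $n$ letters and concatenates their labels. It fails if a $*$ occurs or if there are fewer than $B$ bits, and otherwise it uses the first $B$ bits. Given the past and the class of a block, each label has probability at most $2^{-m}$. So, given $x$, each string is chosen with probability at most $2^{-B}$. By (\ref{eq:shuf}) and (\ref{eq:past}),
$$f_u(z)\le\E P''(z)\le(1-3\delta/4)e^{\delta/4}\mu_w(z),$$
which gives (P).

\medskip
Denote by $\st_b(\gamma)$ the stegosystem so obtained.

\begin{theorem}\label{th:main}
Let $A$ be finite, let $\gamma$ have decay exponent $\alpha\in(0,\infty]$, and let $b\ge1$. The deterministic keyless system $\st_b(\gamma)$ has the following properties for every $\mu\in\M(\gamma)$.
\begin{itemize}
\item[(i)] The transmitted sequence has law $\mu$, and decoding is free of errors.
\item[(ii)] If $h(\mu)<b\alpha$, then $L_n\to h(\mu)$, and almost surely
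$$\tfrac1n|\dec(X_1^n)|\to h(\mu),\qquad \tau_n\le(1+o(1))\,n^b.$$
\end{itemize}
\end{theorem}

We need typical sets with an exponentially small exceptional probability. The argument is a standard one (cf.\ \cite{Shields}).

\begin{lemma}\label{l:typ}
Let $\mu\in\M(\gamma)$ have entropy $h>0$, and let $\eta>0$. For all large $\ell$ there is a set $G_\ell\subset A^\ell$ of at most $2^{\ell(h+\eta)}$ words, each of probability at most $2^{-\ell(h-\eta)}$, with $1-\mu(G_\ell)\le2^{-\Omega(\ell)}$.
\end{lemma}
\begin{proof}
Fix a small $\xi>0$. Call a word of length $L$ typical if its probability lies between $2^{-L(h+\xi)}$ and $2^{-L(h-\xi)}$. By the SMB theorem, choose $L\ge k$ such that the atypical words have total probability at most $4^{-1/\xi}/C_\mu$, and such that $2C_\mu\le2^{\xi L}$. Cut a word of length $\ell$ into $r=\lfloor\ell/L\rfloor$ pieces and a remainder. Let $G_\ell$ consist of the words with at most $\xi r$ atypical pieces. By (\ref{eq:dom}), its complement has probability at most $2^r4^{-r}$, and each of its words has probability at most $C_\mu^r2^{-(1-\xi)rL(h-\xi)}$. Its size is at most $2^r2^{\ell(h+\xi)}|A|^{\xi\ell+L}$. These bounds suffice when $\xi$ is small.
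\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (i) is Proposition~\ref{pr}. For (ii), write $h=h(\mu)$. If $\mu$ has no admissible branching, then $h=0$ and Alice copies forever, so (ii) holds. Otherwise the copying stops almost surely, and $h>0$ by (\ref{eq:dom}).

Fix $\beta>1/\alpha$ with $\beta h<b$, and any $\eta\in(0,h/4)$ with $\beta(h+\eta)<b$. At stage $i$ let $\ell=\lceil\beta\log n\rceil$. By (\ref{eq:par}), $\ell>k_{i+1}$ for large $i$. For some $\zeta\in(0,1/2)$, Lemma~\ref{l:typ} gives
\begin{equation}\label{eq:G}
|G_\ell|=O(n^{b-2\zeta}),\qquad 1-\mu(G_\ell)=O(n^{-\zeta}).
\end{equation}
Constants may now depend on $\mu$ and $\eta$, but not on the history. Call a quantity \emph{negligible} if it is $O(n_i^{-\varepsilon})$ for some $\varepsilon>0$. Negligible quantities are summable over $i$, even after multiplication by a power of $i$.

\emph{1. Classes are large.} We claim that
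\begin{equation}\label{eq:large}
\mu\{z\in A^n:\ |T(z)|<2^{n(h-3\eta)}\}\quad\text{is negligible.}
\end{equation}
It suffices to find at most $2^{\eta n}$ classes that carry all but a negligible probability. Indeed, the words of $G_n$ that lie in the small classes among these have total probability at most $2^{\eta n}2^{n(h-3\eta)}2^{-n(h-\eta)}=2^{-\eta n}$.

For $b>1$ take all the classes. For $b=1$, the class of $z$ is determined by three items: its first and last $\ell$ letters; the number of occurrences of each word of $G_\ell$; and, for each position, the subword of length $\ell$ there, replaced by a blank if it is in $G_\ell$. By (\ref{eq:G}), the entropy of $T(z)$ is $O(n^{1-\zeta}\log n)$. By Markov's inequality, the classes of probability less than $2^{-\eta n}$ have negligible total probability. This proves (\ref{eq:large}).

In both cases $m(T)\ge\log|T|-o(n)$. So by (\ref{eq:dom}), after any history, the next block satisfies
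\begin{equation}\label{eq:m}
m(T)\ge n(h-4\eta)
\end{equation}
except with negligible probability.

\emph{2. Almost surely, all but finitely many stages are regular.} We show that the failure probabilities are summable. For $b=1$ the failure probability is at most $5\delta$ plus a negligible term.

Let $b>1$. By (L) and (\ref{eq:m}), the $i$ additional blocks fail to supply $B$ bits with probability at most $3i\delta$ plus a negligible term. An unassigned string is chosen with probability at most $\E(1-P''(A^n))$. By (\ref{eq:type}) we have $\mu_u(z)\le e^{n\gamma_\kappa}/|T(z)|$, so every word removed in the first deletion has $P(z)>2^{n/i}\mu_u(z)$. All other losses of weight total at most $2\delta$ plus a negligible term.

Let $Z$ be the first $n$ letters of the shuffled word. It remains to show that the event $P(Z)>2^{n/i}\mu_u(Z)$ has negligible probability. The negative part of a log-likelihood ratio has mean at most $1$. So by Markov's inequality it is enough to prove
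\begin{equation}\label{eq:kl}
\E\log\frac{P(Z)}{\mu_u(Z)}=O(n^{1-\zeta}).
\end{equation}
Let $\hat p_t$ be the law of $Z_{t+1}$ given the input and the first $t$ steps of the shuffle. It is a function of the current word, and it is supported on admissible letters. If $q\ge1$, it is the empirical distribution of the letters following the times $t_0,\dots,t_{q-1}$. By the chain rule and convexity of relative entropy, its bound by the $\chi^2$ divergence, and (\ref{eq:dom}), the left side of (\ref{eq:kl}) is at most
$$\frac{\log e}{p_\mu}\sum_{t<n}\sum_{a\in A}\E\bigl(\hat p_t(a)-\mu(a|uZ_1^t)\bigr)^2.$$
By (\ref{eq:shuf}) we may, at the cost of a factor $2$, evaluate each term as if the current word had law $\mu_u$. The terms with $t<\ell$ contribute $O(\log n)$.

Let $t\ge\ell$ and $r=\lceil n^\zeta\rceil$. If $q<r$, the word of length $\ell$ ending at $t$ returns fewer than $r$ times in the next $N-n$ steps. By (\ref{eq:dom}), Kac's theorem and Markov's inequality, this has probability at most
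$$C_\mu\Bigl(1-\mu(G_\ell)+\frac{r|G_\ell|}{N-n}\Bigr)=O(n^{-\zeta}).$$
Now extend the word to an infinite sequence with law $\mu_u$, and the times $t_j$ accordingly. At each $t_j$, the conditional probability of $a$ is within $\gamma_K\le1/n$ of its value at $t_0$. For $q\ge r$, the difference inside the square is therefore at most $1/n+|S_q|/q$ in absolute value, where $(S_j)$ is a martingale with increments bounded by $1$. Doob's inequality on the ranges $[2^sr,2^{s+1}r]$, $s\ge0$, gives $\E\sup_{j\ge r}(S_j/j)^2=O(1/r)$. Each term is thus $O(n^{-\zeta})$, and (\ref{eq:kl}) follows.

\emph{3. The speed.} Given the past output, the block at the start of segment $i$ has law $\mu_w$. By the Borel--Cantelli lemma, almost surely every sufficiently late segment has length $n_i$ and carries at least $n_i(h-4\eta)$ bits. Since $\eta$ can be arbitrarily small, (\ref{eq:par}) gives $\liminf_M|\dec(X_1^M)|/M\ge h$ almost surely. The reverse inequality follows from (\ref{eq:up}) and the SMB theorem. Fatou's lemma and (\ref{eq:up}) give $L_M\to h$.

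\emph{4. The covertext read.} Let $b=1$. A regular stage preserves the last $k_{i+1}$ letters of its block, so Step~1 of the next stage discards nothing. Only finitely many letters are therefore ever discarded, and (\ref{eq:par}) gives $\tau_M=M+o(M)$.

Let $b>1$. By ergodicity and (\ref{eq:dom}), after any history any given admissible word of length $k$ appears within $O(1)$ letters with probability bounded below. By (\ref{eq:past}), any given admissible $c\in A^\ell$ then appears within $\ell+O(1)$ letters with probability $\Omega(\mu(c))$. The expected wait for $c$ is thus $O(\ell/\mu(c))$.

Let $c$ be the last $\ell$ letters of the block at the start of segment $i-1$. Its law is at most $C_\mu\mu$. If stage $i-1$ is regular, Step~1 of stage $i$ ends no later than $c$ appears. The expectation of this wait on the event $c\in G_\ell$ is $O(\ell|G_\ell|)$. By (\ref{eq:G}), the wait exceeds $n_i^b$ with negligible probability. So almost surely every sufficiently late stage reads at most $3n_i^b$ letters. By (\ref{eq:par}),
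$$\sum_{j\le i}n_j^b\le n_i^{b-1}\sum_{j\le i}n_j=o\Bigl(\bigl(\textstyle\sum_{j<i}n_j\bigr)^b\Bigr),$$
and hence $\tau_M=o(M^b)$.
\end{proof}

\subsection{Complexity of encoding and decoding}
For $b=1$, a regular stage requires only finding the rank of a word in its class and the word of a given rank. Whittle's formula \cite{Whittle} counts the words of a class with a given prefix using factorials and one determinant of order at most $n$. As in \cite{SW}, both operations therefore take polynomial time. We give no bound on the cost of the irregular stages, and the bound on $\tau_n$ is asserted almost surely, not in expectation. For $b>1$ the labelling comes from an existence argument, and we do not know an efficient version.

\section{Limitations imposed by the amount of covertext}\label{sec:neg}
We now show that the threshold $b\alpha$ cannot be raised. The obstruction appears already on the $k$-order Markov sources of \cite{RR11}, once the system has to be secure for their neighbours in $\M(\gamma)$ as well.

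\begin{theorem}\label{th:neg}
Let a stegosystem be perfectly secure for $\M(\gamma)$, and let it be used with an ergodic $k$-order Markov source $\mu$ of entropy $h>0$. Let $b,C\ge1$ be constants.
\begin{itemize}
\item[(i)] If $h>b\alpha$ and $\Pr(\tau_n\le Cn^b)\to1$, then $\limsup L_n\le h-\varepsilon$, where $\varepsilon>0$ depends only on $\mu$ and $b\alpha$.
\item[(ii)] If $h>\alpha$ and $\Pr(\tau_n\le Cn)\to1$, then $L_n\to0$.
\item[(iii)] If all $\gamma_j$ are positive and $\Pr(\tau_n\le Cn)=1$ for all large $n$, then $L_n\to0$.
\end{itemize}
This remains true if the parties share a random key independent of the covertext and the secret text.
\end{theorem}
\begin{proof}
The plan is as follows. For each possible output $z$ we find a source in the class that slightly disfavours the long subwords of $z$. The system must send $z$ less often for that source, and it can do so only if these subwords tend to occur in its input. This leaves too few outputs for each input.

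\emph{1. Few outputs imply low speed.} Let $N=\lceil Cn^b\rceil$, with $b=1$ in (ii) and (iii). Write $x$ for the first $N$ covertext letters and $z$ for $X_1^n$. Suppose that, with probability tending to $1$, $z$ lies in a set of at most $2^{\rho n}$ words determined by $x$. Given $x$ and the key, the decoding of a fixed word $z'$ is a prefix of $y$ with probability $2^{-|\dec(z')|}$. Hence
$$\Pr(|\dec(z)|\ge\rho n+t)\le2^{-t}+o(1).$$
The same argument for the set $A^n$ has no $o(1)$ term, and shows that $|\dec(z)|/n$ is uniformly integrable. So $\limsup L_n\le\rho$.

\emph{2. Long subwords rarely repeat.} Fix $h'\in(0,h)$; in (i) and (ii) take $h'=(h+b\alpha)/2$. Put
$$\ell=\lceil(\log N)/h'\rceil,\qquad \theta=\min(\gamma_\ell/3,\,1/\ell).$$
Then $\theta>0$ and $\theta\to0$. In (i) and (ii) we also have $\theta n\to\infty$, since $\gamma_\ell=n^{-b\alpha/h'+o(1)}$.

Let $\beta=h/(2\log|A|)$. At most $\ell2^{h\ell/2}$ words of length $\ell$ have a period at most $\beta\ell$. So by the SMB theorem there is a set $G\subset A^\ell$, with $\mu(G)\to1$, whose words have no such period and have probabilities $2^{-\ell(h+o(1))}$, uniformly.

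A \emph{position} in a word is an occurrence of a subword $ca$, with $|c|=\ell$ and $a\in A$; we call $c$ its \emph{context}. A position is \emph{exceptional} if its context is not in $G$ or is also the context of a later position. Let $R(x)$ be the number of exceptional positions of $x$, and let $F_x$ be the set of words $ca$ at its other positions. Each context occurs in at most one word of $F_x$. Define $R(z)$ and $F_z$ likewise.

Given a context $c\in G$, a disjoint repetition within $N$ letters has probability at most $NC_\mu\mu(c)=o(1)$. An overlapping repetition has a shift greater than $\beta\ell$. It forces the next $\lfloor\beta\ell\rfloor$ letters to be one of at most $\ell$ subwords of $c$, which has probability $o(1)$ by (\ref{eq:dom}) and the SMB theorem. Since both $x$ and $z$ are distributed according to $\mu$,
\begin{equation}\label{eq:R}
\E R(x)=o(N),\qquad \E R(z)=o(n).
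\end{equation}

\emph{3. A source that disfavours $z$.} Fix an admissible $z$. Put $\psi(ca)=\mathbf 1[a=a']-\mu(a'|c)$ if $ca'\in F_z$ for some $a'$, and $\psi(ca)=0$ otherwise. Let $\nu$ be the stationary $\ell$-order Markov source with
$$\nu(a|c)=\mu(a|c)\bigl(1-\theta\psi(ca)\bigr).$$
These numbers sum to one over $a$. The source $\nu$ has the same admissible words as $\mu$, and so it is ergodic. For every history $u$, the probability $\nu(a|u)$ is an average of numbers $\nu(a|c)$ in which $c$ and $u$ share their last $k$ letters. It is therefore within a factor $1\pm\theta$ of $\mu(a|u)$. Since $(1+\theta)/(1-\theta)\le e^{3\theta}\le e^{\gamma_\ell}$ and $\nu$ has order $\ell$, we have $\nu\in\M(\gamma)$.

The law of the first $k$ letters under $\nu$ is the stationary vector of the irreducible transition probabilities $\nu(a|s)$, $|s|=k$. This vector depends smoothly on them, so it is within a factor $1+O(\theta)$ of that of $\mu$. Hence $\ln(\nu(c)/\mu(c))=O(\theta\ell)$ for admissible $c\in A^\ell$, uniformly in $z$.

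For admissible $x$, define
$$\Lambda(x,z)=\frac{\nu(x)/\mu(x)}{\nu(z)/\mu(z)}.$$
Let $H(z|x)$ be the probability, over the secret text and the key, that $\tau_n\le N$ and $X_1^n=z$ when the covertext begins with $x$. It does not depend on the source. Security for $\nu$ gives $\sum_x\nu(x)H(z|x)\le\nu(z)$, that is, $\sum_x\mu(x)H(z|x)\Lambda(x,z)\le\mu(z)$. Summing over $z$, we obtain
\begin{equation}\label{eq:ev}
\E[\Lambda;\ \tau_n\le N]\le1.
\end{equation}

For $g=ca$ put $d(g)=1-\mu(a|c)$; this is either $0$ or at least $p_\mu$. Let $\#_x(g)$ be the number of occurrences of $g$ in $x$, and let $V$ be the number of positions of $x$ at which $\psi\ne0$. We have $\psi=d$ on $F_z$ and $-1\le\psi\le0$ elsewhere. The inequalities $-s-s^2\le\ln(1-s)\le-s$, valid for $|s|\le1/2$, now give
\begin{equation}\label{eq:lam}
\frac{\ln\Lambda}\theta\ge\sum_{g\in F_z}d(g)\bigl(1-\#_x(g)\bigr)-R(z)-\theta V-O(\ell).
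\end{equation}

\emph{4. Proof of (ii) and (iii).} Let $D$ be the number of words $g\in F_z\setminus F_x$ with $d(g)>0$. The sum in (\ref{eq:lam}) is at least $p_\mu D-R(x)$, and $V\le N=O(n)$. From $\ln\Lambda\le\Lambda-1$ and (\ref{eq:ev}) we get $\E[\ln\Lambda;\tau_n\le N]\le\Pr(\tau_n>N)$. Together with (\ref{eq:R}), this gives in both cases
$$p_\mu\,\E[D;\ \tau_n\le N]\le\frac{\Pr(\tau_n>N)}{\theta}+o(n)=o(n).$$
Given $x$, predict each letter of $z$ from its context $c$. Choose the only admissible letter if there is just one, and otherwise the letter $a$ with $ca\in F_x$, if it exists. This fails at no more than $D+R(z)$ positions, which is $o(n)$ in probability. The word $z$ is determined by its first $\ell$ letters, the places of the failures and the letters there. With probability tending to $1$, it therefore lies in a set of $2^{o(n)}$ words determined by $x$. Part~1 of the proof gives $L_n\to0$.

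\emph{5. Proof of (i).} Fix an integer $r_0>h/(h-h')$. By (\ref{eq:dom}), the probability that some word of $G$ has $r_0$ disjoint occurrences in $x$ is at most $\sum_{c\in G}(NC_\mu\mu(c))^{r_0}=o(1)$. Occurrences of a word of $G$ are more than $\beta\ell$ apart. So, with probability tending to $1$, each such word occurs in $x$ at most $r=r_0\lceil1/\beta\rceil$ times, and then $V\le rn$.

By the ergodic theorem and (\ref{eq:R}), $\sum_{g\in F_z}d(g)=(\sigma+o(1))n$ in probability, where $\sigma=\E(1-\mu(x_{k+1}|x_1^k))>0$. Since $\theta n\to\infty$, (\ref{eq:ev}) and Markov's inequality show that $\theta^{-1}\ln\Lambda\le o(n)$ with probability tending to $1$. By (\ref{eq:lam}), at least $\sigma n/(2r)$ words of $F_z$ then occur in $x$. Thus at least $\sigma n/(2r)$ contexts of $z$ occur in $x$, while only $o(n)$ lie outside $G$.

Group the positions of $z$ by their residue modulo $\ell$. All but $o(\ell)$ groups have $o(n/\ell)$ contexts outside $G$. One of these groups has at least $(\sigma/(2r)-o(1))n/\ell$ contexts that occur in $x$. The contexts in this group are disjoint and cover all but at most $2\ell$ letters of $z$. Given $x$, each of them can be described by $O(1)$ bits indicating its kind, followed by at most $h'\ell$ bits if it occurs in $x$, by $(h+o(1))\ell$ bits if it is in $G$, and by $\ell\log|A|$ bits otherwise. So, with probability tending to $1$, the word $z$ has a description of length
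$$n\Bigl(h-\frac{\sigma(h-h')}{2r}+o(1)\Bigr)$$
given $x$. Part~1 of the proof gives (i) with $\varepsilon=\sigma(h-h')/(2r)$.
\end{proof}

The uniform i.i.d.\ source belongs to every class $\M(\gamma)$. Hence a system that is perfectly secure for $\M(\gamma)$, attains the entropy of every source in it, and reads $n+o(n)$ letters of covertext exists if $\alpha>\log|A|$ and does not exist if $\alpha<\log|A|$.

\end{document}
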